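# ON THE GLOBAL CONVERGENCE OF THE SINGULAR VECTOR RAYLEIGH QUOTIENT METHOD NEAR HERMITIAN AND UNITARY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact singular vectors, the singular vector Rayleigh quotient method of O'Leary and Stewart finds an eigenvalue of a normal matrix in one step from almost every shift. We ask whether convergence from almost every shift survives a small perturbation of the matrix. For real matrices and real shifts it does, whatever the order, provided the symmetric part has simple eigenvalues and the norm of the skew part is at most one twentieth of their smallest gap. For complex shifts it does not. Arbitrarily near every Hermitian matrix of order at least three, and every unitary matrix of order at least four, there is an open set of matrices for which the method has an attracting cycle. Near a real symmetric matrix of order at least four, real examples exist. For matrices of order two the method converges from almost every shift to the nearest eigenvalue.

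**Key words.** Rayleigh quotient method, singular value decomposition, global convergence, attracting cycle.

**AMS subject classifications.** 65F15, 15A18, 37N30.

## 1. Introduction.

Let $A$ be a matrix of order $n$ and let $\tau$ be a shift. Denote by $\sigma=\sigma(\tau)$ the smallest, or inferior, singular value of $A-\tau I$. The singular vector Rayleigh quotient (SVRQ) method of O'Leary and Stewart [7] replaces $\tau$ by a shift $N(\tau)$ computed as follows:

$$
\begin{array}{ll}
1.&\text{Find unit vectors with }(A-\tau I)v=\sigma w\text{ and }(A-\tau I)^{\mathrm H}w=\sigma v.\\
2.&N(\tau)=w^{\mathrm H}Av/w^{\mathrm H}v=\tau+\sigma/w^{\mathrm H}v.
\end{array}
\tag{1.1}
$$

They proved that the method converges quadratically near a simple eigenvalue. Koutis [5], in joint work with Gallopoulos, obtained the same iteration as a descent method for $\sigma$. He observed that for a normal matrix a single step produces the eigenvalue nearest $\tau$, assuming it is unique. He also noted that the local theory does not explain the convergence from distant shifts seen in his experiments.

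This suggests a question. If $A$ is close enough to a normal matrix, must the iteration converge from almost every shift? The classical Rayleigh quotient iteration converges almost everywhere for normal matrices [8], and Batterson and Smillie [2] showed that it fails on open sets of nonsymmetric matrices. Those results do not carry over to (1.1), which iterates on a shift alone, and we know of no global theorem for (1.1) beyond the normal case.

The answer depends on whether the shifts are real. For a real matrix whose skew part is at most one twentieth of the eigenvalue gap of its symmetric part, almost every real shift converges (Theorem 3.1). This is an analogue of Barna's theorem on Newton's method for polynomials with real zeros [1]. With complex shifts, on the other hand, no Hermitian matrix of order at least three and no unitary matrix of order at least four has a neighborhood on which the method converges almost everywhere (Theorem 4.4). In the Hermitian case with simple eigenvalues, the perturbation can preserve the eigenvalues, and $\sigma$ exceeds half their smallest gap at every point of the resulting cycle. Thus the iterates do not even approach the spectrum.

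In §2 we derive formulas for $N$ and settle matrices of order two. Section 3 treats real shifts, and §4 constructs the cycles. We discuss the results in §5 and verify a geometric hypothesis in an appendix.

Singular vectors are always exact, and the iteration stops if it lands on an eigenvalue. The symbol $\|\cdot\|$ denotes the 2-norm, and $\operatorname{gap}(A)$ is the smallest distance between two eigenvalues of $A$. We use standard perturbation theory for Hermitian matrices [4, Ch. II].

## 2. The SVRQ map.

The method is unaffected by unitary similarities and commutes with the substitutions $A\mapsto\alpha A+\beta I$, $\alpha\ne0$. We write $\tau=x+iy$, identify $\mathbf C$ with $\mathbf R^2$, and regard gradients as complex numbers.

The Hermitian matrix

$$
M(\tau)=\tfrac12\big(|\tau|^2I-(A-\tau I)^{\mathrm H}(A-\tau I)\big)
$$

is an affine function of $(x,y)$, and its largest eigenvalue is $\phi=(|\tau|^2-\sigma^2)/2$. Where $\sigma$ is simple, $\phi$ is real analytic and (cf. [9])

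$$
\nabla\phi=v^{\mathrm H}Av=w^{\mathrm H}Aw=\tau+\sigma v^{\mathrm H}w. \tag{2.1}
$$

Hence $N=N_\phi$, where

$$
N_\phi(\tau)=\tau+s/\bar g,\qquad s=|\tau|^2-2\phi,\qquad g=\nabla\phi-\tau. \tag{2.2}
$$

We will use (2.2) for other smooth functions $\phi$ as well. Note that $N_\phi(\tau)$ depends only on the value and gradient of $\phi$ at $\tau$. Since $ds=-\bar g\,d\tau-g\,d\bar\tau$, differentiation gives

$$
DN_\phi=\Gamma Z,\qquad Z=\nabla^2\phi-(1-|g|^2/s)I, \tag{2.3}
$$

where $\Gamma$ is the real linear map $d\mapsto-(s/\bar g^2)\bar d$.

For order two we have an analogue of Cayley's theorem on Newton's method for quadratics [3].

**THEOREM 2.1.** *Let $A$ be of order two. Unless the initial shift is equidistant from two distinct eigenvalues, the SVRQ iteration converges to the eigenvalue nearest that shift.*

*Proof.* We may take $A$ triangular with diagonal $\lambda_\pm$ and off-diagonal element $2c>0$, the normal case being known. Let $d_\pm=|\tau-\lambda_\pm|$, and let $\Sigma>\sigma$ be the other singular value. Then

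$$
\sigma^2+\Sigma^2=d_+^2+d_-^2+4c^2,\qquad \sigma\Sigma=d_+d_-. \tag{2.4}
$$

Differentiate the resulting quadratic equation for $s=\sigma^2$ and use $\partial s/\partial\tau=-\bar g$. This gives

$$
N(\tau)=\tau-\Big(\frac{\alpha_+}{\tau-\lambda_+}+\frac{\alpha_-}{\tau-\lambda_-}\Big)^{-1},
\qquad \alpha_\pm=\frac{\Sigma^2-d_\pm^2}{\Sigma^2-\sigma^2}\in[0,1].
$$

By (2.4), $\alpha_++\alpha_->1$. If $\lambda_+=\lambda_-$, each step therefore at least halves the error.

Otherwise suppose $d_+<d_-$, so that $\alpha_+>\alpha_-$. In the variable $z=(\tau-\lambda_+)/(\tau-\lambda_-)$ the step is

$$
z\mapsto z\,\frac{\alpha_+-1+\alpha_-z}{\alpha_++(\alpha_--1)z}.
$$

The squared modulus of the denominator exceeds that of the numerator by

$$
(\alpha_+-\alpha_-)|1-z|^2+(\alpha_++\alpha_--1)(1-|z|^2)>0.
$$

By continuity the fraction is bounded in modulus by a constant less than one on each disk $|z|\le|z_0|<1$. Hence $z\to0$. □

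In §4 we will need the following case of (2.4):

$$
B=\begin{pmatrix}-1&2c\\0&1\end{pmatrix},\qquad
\phi_B=\sqrt{(1+c^2)x^2+c^2(y^2+1+c^2)}-\tfrac12-c^2. \tag{2.5}
$$

## 3. Convergence from real shifts.

In this section $A=S+K$ is real, with $S$ symmetric and $K$ skew symmetric. The shift $x$ and the singular vectors are also real.

**THEOREM 3.1.** *Let $n\ge2$, let $S$ have simple eigenvalues, and suppose that*

$$
\epsilon=\|K\|/\operatorname{gap}(S)\le1/20.
$$

*Then the SVRQ iteration converges to an eigenvalue from almost every real shift. More precisely, it converges whenever $\sigma(x)\le\frac7{20}\operatorname{gap}(S)$, and the real shifts that have not reached this set after $k$ steps have measure $O((8\epsilon)^k)$, with a constant depending on $A$.*

*Proof.* We may assume that $\operatorname{gap}(S)=1$ and $\epsilon>0$. Set $\gamma=w^{\mathrm T}v$ and

$$
T=\begin{pmatrix}0&A-xI\\A^{\mathrm T}-xI&0\end{pmatrix},\qquad
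J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
u=\frac1{\sqrt2}\begin{pmatrix}w\\v\end{pmatrix}.
$$

Then $Tu=\sigma u$, $T'=-J$, and $\|TJ-JT\|=2\epsilon$. Expand $Ju=\gamma u+\sum c_ju_j$ in orthonormal eigenvectors of $T$, with $Tu_j=t_ju_j$. We obtain

$$
\sum c_j^2=1-\gamma^2,\qquad \sum c_j^2(t_j-\sigma)^2\le4\epsilon^2. \tag{3.1}
$$

The eigenvector $(w^{\mathrm T},-v^{\mathrm T})^{\mathrm T}$, which belongs to $-\sigma$, is orthogonal to $Ju$.

*The region of convergence.* The two smallest singular values of $S-xI$ sum to at least one. If $0<\sigma\le7/20$, the next singular value of $A-xI$ therefore exceeds $\sigma$ by at least $1-2\epsilon-2\sigma\ge1/5$. By (3.1), $1-\gamma^2\le1/4$, and so

$$
\sigma(N(x))\le\|(A-N(x)I)v\|=\sigma\sqrt{1-\gamma^2}/|\gamma|\le\sigma/\sqrt3.
$$

The step has length at most $2\sigma/\sqrt3$. Hence the iteration converges to an eigenvalue.

*Concavity.* By Rellich's theorem, $\sigma$ is locally the minimum of finitely many analytic functions wherever it is positive. Thus it is piecewise analytic, and $\sigma'$ can jump only downward. Outside a finite set $X$ the eigenvalues of $T$ have constant multiplicities. There $c_j=0$ whenever $t_j=\sigma$, and

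$$
\sigma'=-\gamma,\qquad \sigma''=2\sum_{t_j\ne\sigma}\frac{c_j^2}{\sigma-t_j}.
$$

Let $r=\sigma\sqrt{1-\gamma^2}$, and suppose $r\ge\epsilon$. The indices with $t_j<\sigma$ have $\sigma-t_j\ge2\sigma$. By (3.1) they contribute at most $\epsilon^2/\sigma^2$ to $\sum c_j^2$ and at most $\epsilon^2/\sigma^3$ to $\sigma''$. For the remaining indices, Hölder's inequality and (3.1) give

$$
\sum\frac{c_j^2}{t_j-\sigma}\ge\frac1{2\epsilon}\Big(\sum c_j^2\Big)^{3/2}.
$$

Consequently

$$
-\epsilon\sigma^3\sigma''\ge(r^2-\epsilon^2)^{3/2}-\epsilon^3. \tag{3.2}
$$

Define the overshoot $h=|N(x)-x|-\sigma$. Then

$$
|\gamma|=\frac{\sigma}{\sigma+h},\qquad
r^2=\frac{\sigma^2h(2\sigma+h)}{(\sigma+h)^2}\ge\tfrac34\min(\sigma,h)^2. \tag{3.3}
$$

If $\sigma,h\ge1/4$, then $r^2\ge18\epsilon^2$, and the right side of (3.2) is at least $0.9r^3$. Now $N'=\sigma\sigma''/\gamma^2$, and $(2+t)^{3/2}\ge\frac{3\sqrt3}2(1+t)$ for $t\ge0$. It follows that

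$$
\sigma''<0\quad\text{and}\quad |N'|\ge\frac{2h^{3/2}}{\epsilon\sqrt\sigma}\qquad(\sigma,h\ge\tfrac14). \tag{3.4}
$$

By continuity the first inequality also holds for one-sided derivatives at points of $X$.

Let $\Omega=\{x:\sigma(x)>7/20\}$. By (3.2), the zeros of $\gamma$ in $\Omega\setminus X$ are isolated. We add them to $X$, which remains countable.

*Preimages.* Let $y\in\Omega$, and let $x\in\Omega\setminus X$ satisfy $N(x)=y$. Suppose that $x<y$, so that $\gamma>0$; the other case is symmetric. Adding the equations in step 1 of (1.1) gives

$$
(S-(x+\sigma)I)(v+w)=-K(v-w).
$$

Since $\|v-w\|<\|v+w\|$, the point $a(x)=x+\sigma(x)$ lies within $\epsilon$ of an eigenvalue $\mu$ of $S$. Therefore

$$
h=y-a(x)\ge|y-\mu|-\epsilon\ge\sigma(y)-2\epsilon>1/4. \tag{3.5}
$$

In particular $\mu$ lies on the same side of $y$ as $x$.

We claim that each $\mu$ arises from at most one $x$. Suppose $x_1<x_2$ both give $\mu$. The function $a$ is nondecreasing, so on $[x_1,x_2]$ we have $\sigma(x)\ge\sigma(x_2)-2\epsilon>1/4$ and $y-a(x)>1/4$. Consider

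$$
f(x)=\sigma(x)+(y-x)\sigma'(x),
$$

which vanishes at $x_1$ and $x_2$ and jumps only downward. Wherever $f$ or a one-sided limit of $f$ vanishes, the overshoot is $y-a(x)$. There (3.4) gives $f'=(y-x)\sigma''<0$. Thus $f$ becomes negative after $x_1$ and cannot return to zero, which proves the claim.

Set $h_0=\sigma(y)-2\epsilon\ge\max\{\frac14,\frac57\sigma(y)\}$. Since the eigenvalues of $S$ are at least one apart, (3.4) and (3.5) yield

$$
\sum_{\substack{x\in\Omega\setminus X\\N(x)=y}}\frac{\sigma(x)^{-1/2}}{|N'(x)|}
\le\epsilon\sum_{j\ge0}(h_0+j)^{-3/2}
\le6\epsilon h_0^{-1/2}\le8\epsilon\,\sigma(y)^{-1/2}. \tag{3.6}
$$

*The measure estimate.* Let $\Omega_0=\Omega$ and $\Omega_{k+1}=\{x\in\Omega\setminus X:N(x)\in\Omega_k\}$. A change of variables and (3.6) give

$$
\int_{\Omega_{k+1}}\sigma^{-1/2}\,dx\le8\epsilon\int_{\Omega_k}\sigma^{-1/2}\,dx.
$$

The number $r$ is the norm of the component of $Av$ orthogonal to $v$, so $r\le\|A\|$. Since $h>1/4$ on $\Omega_1$, (3.3) shows that $\sigma$ is bounded there. Hence $\Omega_1$ is bounded and $\Omega_k$ has measure $O((8\epsilon)^k)$.

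Finally, only countably many shifts reach $X$ while remaining in $\Omega$, because each point of $\Omega$ has at most $n$ preimages in $\Omega\setminus X$. □

## 4. Attracting cycles.

We now construct a periodic orbit along which the product of the derivatives of $N$ is nilpotent. The trace of the product will vanish because of a tangency between a circle and a line. The determinant will vanish because of a near coincidence of two singular values. That tangencies breed attracting orbits is a familiar idea in dynamics [6], and the conical form of an eigenvalue crossing goes back to von Neumann and Wigner [10]. Our argument uses no theorem from either paper.

*The limiting geometry.* Near a point equidistant from two eigenvalues, a small perturbation mixes their singular vectors. For the eigenvalues $\pm1$ the limit is described by the functions $\phi=\rho x-\frac12$, $-1<\rho<1$. At $\tau=iy$, formula (2.2) gives $z=N_\phi(iy)$, where

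$$
\frac{z-1}{z+1}=\frac{1-\rho}{1+\rho}\cdot\frac{1-iy}{1+iy}. \tag{4.1}
$$

The two factors are the modulus and phase of the left side. Hence $(\rho,y)\mapsto z$ is an analytic diffeomorphism from $(-1,1)\times(\mathbf R\setminus\{0\})$ onto $\mathbf C\setminus\mathbf R$.

Inverting (4.1) leads to the following maps. For $z$ off the line through $\lambda_i$ and $\lambda_j$, draw the circle through $\lambda_i$, $\lambda_j$, and $z$. It meets the perpendicular bisector of $\lambda_i$ and $\lambda_j$ twice. Let $\psi_{ij}(z)$ be the intersection on the opposite side of the line from $z$. Powers of maps will denote iterates.

**DEFINITION 4.1.** *A set of distinct eigenvalues is admissible if it can be numbered, and moved by a map $z\mapsto\alpha z+\beta$, so that $\lambda_1=-1$, $\lambda_2=1$, and the following holds for some $\eta>1$. The objects*

$$
P=i\eta,\qquad Q=\psi_{23}(P),\qquad Q'=\psi_{23}(Q),\qquad Y(z)=\operatorname{Im}\psi_{12}^2(\psi_{23}^2(z))
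$$

*are defined, the last for $z$ near $P$, and:*

1. *$Y(P)>\eta$, and $y\mapsto Y(iy)$ has a nondegenerate critical point at $\eta$.*
2. *The points $iy$ with $-1/\eta\le y\le Y(P)$ are strictly nearer to $\lambda_1,\lambda_2$ than to the other eigenvalues. The points $Q,Q'$ are strictly nearer to $\lambda_2,\lambda_3$ than to the others.*

The appendix shows that three or more distinct real numbers are always admissible, with $Q$ nonreal and $Q'\ne\bar Q$. It also shows that distinct points of the unit circle are admissible if three consecutive ones span an arc of length less than $\pi$.

Let $A_0$ be normal with admissible spectrum. We may take it to be diagonal and normalized as in the definition. We perturb it to

$$
A=\begin{pmatrix}B&\delta U&0\\0&C&0\\0&0&\Lambda\end{pmatrix}, \tag{4.2}
$$

where $B$ is given by (2.5) and $\Lambda$ is diagonal and holds the remaining eigenvalues. In the *complex case* we take $C=(\lambda_3)$. In the *real case*, meaning that $A_0$ is real symmetric and $n\ge4$, we take $U$ real and

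$$
C=\begin{pmatrix}\lambda_3&c\\0&\lambda_4\end{pmatrix}.
$$

We will first choose $c$ small and then choose $\delta$ much smaller.

*Two inverse maps.* Set $\delta=0$ for the moment. Substituting $x=c\hat x$ in $\phi_B$ and $\nabla\phi_B$ shows that the SVRQ map $N_B(c\hat x+iy)$ extends analytically in $(\hat x,y,c)$ to $c=0$ when $y\ne0$. At $c=0$ it is the map (4.1) with $\rho=\hat x/\sqrt{\hat x^2+y^2+1}$. We may therefore invert it on any compact subset of $\mathbf C\setminus\mathbf R$ for small $c$. This gives

$$
\Psi_c(z)=c\hat x(z,c)+iy(z,c),
$$

analytic in $(z,c)$, with $\Psi_0=\psi_{12}$ and $N_B\circ\Psi_c=\mathrm{id}$ for $c>0$.

Near $Q$ and $Q'$, the functions $\phi_B$ and $\phi_C$ are analytic in $(\tau,c)$ for small $c$. Set

$$
m=\tfrac12(\phi_B+\phi_C),\qquad \xi=\tfrac12(\phi_B-\phi_C),\qquad \phi_\theta=m+\xi\cos\theta,
$$

and consider the equations

$$
\xi(\tau)=0,\qquad N_{\phi_\theta}(\tau)=z,\qquad 0<\theta<\pi. \tag{4.3}
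$$

At $c=0$ these are (4.1) for the pair $\lambda_2,\lambda_3$, so their Jacobian in $(\tau,\theta)$ is nonsingular. For $z$ near $P$ or $Q$ they define $\tau=\Phi_c(z)$, analytic in $(z,c)$, with $\Phi_0=\psi_{23}$.

Let $e$ be a unit tangent to the curve $\xi=0$, and let $\Gamma$ and $Z_\theta$ be the factors in (2.3) for $\phi_\theta$. At $c=0$ the function $\phi_\theta$ is affine and $|g|^2<s$. Hence

$$
e^{\mathrm T}Z_\theta e<0 \tag{4.4}
$$

for small $c$. Differentiating (4.3) gives $dz=\Gamma(Z_\theta\,d\tau-\sin\theta\,\nabla\xi\,d\theta)$ with $d\tau$ parallel to $e$. Thus

$$
D\Phi_c=\frac{ee^{\mathrm T}\Gamma^{-1}}{e^{\mathrm T}Z_\theta e}. \tag{4.5}
$$

*Closing the orbit.* The map $\psi_{12}$ is an involution on the nonzero points of the imaginary axis. The perturbation $c$ turns it into a slow drift, which we use to return to $P$.

**LEMMA 4.2.** *Let $R_c=\Psi_c^{2k}\circ\Phi_c^2$. For all large $k$, the three real equations*

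$$
R_c(z)=z,\qquad \operatorname{tr}DR_c(z)=0 \tag{4.6}
$$

*have a solution $(z_*,c_*)$ at which their Jacobian in $(z,c)$ is nonsingular. As $k\to\infty$, $z_*$ tends to $P$ and $kc_*$ tends to a positive limit.*

*Proof.* By (2.5),

$$
N_B(iy)=i\,\frac{c\sqrt{y^2+1+c^2}-1-c^2}{y}.
$$

Hence $\Psi_c$ preserves the imaginary axis, and for $y>0$

$$
\Psi_c^2(iy)=i\big(y-cV(y)\big)+O(c^2),\qquad V(y)=(y-1)\sqrt{1+y^2}.
$$

Let $F_t$ be the flow of $\dot y=-V(y)$. Since $Y(P)>\eta>1$, there is a $t_0>0$ with $F_{t_0}(Y(P))=\eta$.

Take $c=t/k$, with $(z,t)$ near $(P,t_0)$. Because $\operatorname{Re}\Psi_c=c\hat x$ and $\hat x$ vanishes on the imaginary axis, each application of $\Psi_c$ multiplies the real part by $O(c)$. The first two applications take $\Phi_c^2(z)$ to a point with real part $O(c^2)$ and imaginary part $Y(z)+O(c)$. Afterward the real part remains $O(c^2)$, and the imaginary part follows Euler's method for $F_t$ with local error $O(c^2)$ per double step. Thus

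$$
R_{t/k}(z)\longrightarrow iF_t(Y(z)) \tag{4.7}
$$

uniformly.

All the maps involved are real analytic near fixed compact sets. The same estimates therefore hold when $\operatorname{Re}z$, $\operatorname{Im}z$, and $t$ range over small complex neighborhoods of $0$, $\eta$, and $t_0$. By Cauchy's inequalities, all derivatives in $(z,t)$ converge in (4.7).

For $z=x+iy$, the limit of (4.6) is

$$
x=0,\qquad F_t(Y(z))-y=0,\qquad \partial_yF_t(Y(z))=0.
$$

By Definition 4.1 these equations hold at $(P,t_0)$. There the Jacobian of the last two in $(y,t)$ is

$$
\begin{pmatrix}-1&-V(\eta)\\F_{t_0}'(Y(P))\,Y_{yy}(P)&0\end{pmatrix},
$$

which is nonsingular. The solution and its nondegeneracy persist for large $k$. □

Fix a large $k$. Let $\tau_*=\Phi_{c_*}(z_*)$ and $\tau_*'=\Phi_{c_*}(\tau_*)$, which are near $Q$ and $Q'$ respectively. From now on $c$ varies only near $c_*>0$.

*The coupling.* Let $w_B(\tau)$ and $v_C(\tau)$ be analytic choices of the left and right inferior singular vectors of $B-\tau I$ and $C-\tau I$. Put

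$$
\ell_U(\tau)=w_B(\tau)^{\mathrm H}Uv_C(\tau).
$$

**LEMMA 4.3.** *At $c=c_*$, the map $U\mapsto\ell_U(\tau_*)$ is onto $\mathbf C$, and there is a $U_0$ with*

$$
\ell_{U_0}(\tau_*)=0,\qquad \partial_e\ell_{U_0}(\tau_*)\ne0,\qquad \ell_{U_0}(\tau_*')\ne0.
$$

*In the real case both assertions hold with $U$ restricted to be real.*

*Proof.* By (2.5), $\phi_B$ has a positive definite Hessian. Thus $\nabla\phi_B$ is injective and has an injective derivative. By (2.1), the same is true of the map from $\tau$ to the line spanned by $w_B(\tau)$. In the complex case $v_C=1$, and we take for $U_0$ a nonzero vector $p$ orthogonal to $w=w_B(\tau_*)$.

In the real case the same injectivity holds for $v_C$. Let $v=v_C(\tau_*)$. The vectors $\bar w$ and $\bar v$ are the corresponding singular vectors at $\bar\tau_*\ne\tau_*$, so $\{w,\bar w\}$ and $\{v,\bar v\}$ are bases. The functionals $w^{\mathrm H}Uv$ and $w^{\mathrm T}U\bar v$ on complex matrices are therefore independent. This proves surjectivity on real matrices. It also shows that the real matrices with $\ell_U(\tau_*)=0$ span the common kernel of the two functionals.

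That kernel contains $pq^{\mathrm H}$, where $q\ne0$ is orthogonal to $\bar v$. For this matrix

$$
\ell_U(\tau)=(w_B(\tau)^{\mathrm H}p)\,(q^{\mathrm H}v_C(\tau)).
$$

The first factor vanishes only at $\tau_*$, where its derivative along $e$ is nonzero. The second vanishes only at $\bar\tau_*$. Since $\tau_*'\ne\tau_*,\bar\tau_*$, each of the two required inequalities fails only on a proper subspace of the real kernel. We choose $U_0$ outside both subspaces. □

Let $U=U_0+\zeta_1U_1+\zeta_2U_2$, where $\zeta\in\mathbf R^2$ and $U_1,U_2$ are chosen so that $\zeta\mapsto\ell_U(\tau_*)$ is an isomorphism onto $\mathbf C$.

We now allow $\delta\ne0$. Near $\tau_*$ and $\tau_*'$, the two largest eigenvalues of $M(\tau)$ are separated from the others. Project the vectors $v_B$ and $v_C$, padded with zeros, onto their invariant subspace and orthonormalize. In the resulting basis $M$ restricts to

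$$
\begin{pmatrix}m+\xi&\delta b\\\delta\bar b&m-\xi\end{pmatrix},
\qquad\text{so that}\qquad
\phi=m+\sqrt{\xi^2+\delta^2|b|^2}. \tag{4.8}
$$

Here $m$, $\xi$, and $b$ are real analytic in $(\tau,c,\zeta,\delta)$, and at $\delta=0$ the first two agree with the earlier functions. If $\delta=0$ and $\xi=0$, the two eigenvalues coincide, so the derivatives of the basis vectors cancel in computing $b$. Hence

$$
b=v_B^{\mathrm H}(\partial_\delta M)v_C=-\tfrac12\sigma\,\ell_U\qquad(\delta=0,\ \xi=0). \tag{4.9}
$$

Near $\tau_*'$ we have $b\ne0$. There we replace $\phi_\theta$ by $m+\xi\cos\theta+\delta|b|\sin\theta$ and the first equation of (4.3) by $\xi=\delta|b|\cot\theta$. For $\delta>0$ this equation implies that $\phi_\theta$ and $\phi$ agree to first order at $\tau$. By the implicit function theorem, $\Phi_c$ near $\tau_*$ extends to an analytic family of maps that are right inverses of $N$ for $\delta>0$.

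The $2k$ applications of $\Psi_c$ extend as well. At the points they produce, part 2 of Definition 4.1 shows that for $\delta=0$ the inferior singular value comes from $B$ alone, and it is simple because $c>0$. Moreover $DN_B$ is nonsingular there.

Composing these maps, we obtain a map $G(\tau)$, analytic in $(\tau,c,\zeta,\delta)$ near $(\tau_*,c_*,0,0)$, such that

$$
G=\Psi_c^{2k}\circ\Phi_c\quad(\delta=0),\qquad N^{2k+1}\circ G=\mathrm{id}\quad(\delta>0). \tag{4.10}
$$

*The last step of the cycle.* Near $\tau_*$, multiply $b$ by a constant of modulus one to make $\partial_eb$ purely imaginary at the base point. Write $b=b_1+ib_2$, and in this neighborhood set

$$
\phi_\theta=m+\xi\cos\theta+\delta b_1\sin\theta.
$$

Introduce a new unknown $\kappa>0$, and suppose that at $\tau$

$$
\xi=\delta^2\kappa^{-1}\cos\theta,\qquad b=\delta\kappa^{-1}\sin\theta.
$$

For $\delta>0$ the square root in (4.8) then equals $\delta^2/\kappa$. Thus $\sigma$ is simple, and $\phi$ agrees with $\phi_\theta$ to first order.

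Differentiating (4.8) twice and using (2.3), we find that $DN=\Gamma Z$, where

$$
Z=\tilde Z+\kappa\delta^{-2}aa^{\mathrm T},\qquad
\tilde Z=Z_\theta+\kappa\nabla b_2\nabla b_2^{\mathrm T},\qquad
a=\sin\theta\,\nabla\xi-\delta\cos\theta\,\nabla b_1.
$$

If $N(\tau)=G(\tau)$, then by (4.10) $\tau$ is a fixed point of $N^{2k+2}$. The derivative of $N^{2k+2}$ there is $L^{-1}Z$, where $L=\Gamma^{-1}DG$. A matrix of order two is nilpotent when its trace and determinant vanish. For $L^{-1}Z$ this means

$$
\operatorname{tr}(\operatorname{adj}(Z)L)=0,\qquad \det Z=0.
$$

Let $a_\perp$ be $a$ rotated through a right angle, so that $\operatorname{adj}(aa^{\mathrm T})=a_\perp a_\perp^{\mathrm T}$. Multiplying the last two conditions by $\delta^2/\kappa$, we arrive at the system

$$
\begin{array}{ll}
1.&\xi=\delta^2\kappa^{-1}\cos\theta,\\
2.&N_{\phi_\theta}(\tau)=G(\tau),\\
3.&a_\perp^{\mathrm T}La_\perp+\delta^2\kappa^{-1}\operatorname{tr}(\operatorname{adj}(\tilde Z)L)=0,\\
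4.&b=\delta\kappa^{-1}\sin\theta,\\
5.&a_\perp^{\mathrm T}\tilde Za_\perp+\delta^2\kappa^{-1}\det\tilde Z=0.
\end{array}
\tag{4.11}
$$

These are seven real equations in the seven real unknowns $(\tau,\theta,c,\zeta,\kappa)$, and they are analytic at $\delta=0$.

Set $\delta=0$. Equations 1–3 then involve only $(\tau,\theta,c)$, and by (4.3) we may use $\xi$, $z=N_{\phi_\theta}(\tau)$, and $c$ as coordinates. On $\xi=0$ we have $\tau=\Phi_c(z)$, so equation 2 reads $z=R_c(z)$. The vector $a_\perp$ is a nonzero multiple of $e$, and by (4.5) the left side of equation 3 is a nonvanishing factor times $\operatorname{tr}DR_c(z)$. Lemma 4.2 therefore supplies a nondegenerate solution of equations 1–3.

By (4.9) and Lemma 4.3, equation 4 holds there at $\zeta=0$, with a nonsingular derivative in $\zeta$. Equation 5 reduces to

$$
e^{\mathrm T}Z_\theta e+\kappa(\partial_eb_2)^2=0.
$$

Since $\partial_eb_2\ne0$, inequality (4.4) shows that this equation has a simple root $\kappa>0$.

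The Jacobian of (4.11) is thus block triangular with nonsingular diagonal blocks. By the implicit function theorem the system has a solution for all small $\delta>0$.

The solution gives a periodic orbit with nilpotent derivative, which is therefore attracting. Only one of its $2k+2$ points is near $Q$, so its period is exactly $2k+2$. Along it $\sigma$ is simple and $w^{\mathrm H}v\ne0$. Hence $N$ is analytic in $(\tau,A)$ near the orbit, and the attracting cycle persists under small changes in $A$.

As $k\to\infty$, with $\delta$ small enough, the orbit approaches the compact set consisting of $Q$, $Q'$, $i[\eta,Y(P)]$, and $i[-1/\eta,-1/Y(P)]$. Each point of this set is equidistant from its two nearest eigenvalues and is not their midpoint. Its distance from the spectrum therefore exceeds $\operatorname{gap}(A_0)/2$, and by continuity so does $\sigma$ on the orbit.

Finally, a Hermitian matrix can be approximated by Hermitian matrices with simple eigenvalues, real if it is real. For a unitary matrix of order $n\ge4$, the arcs spanned by three consecutive eigenvalues have average length $4\pi/n\le\pi$. An arbitrarily small unitary perturbation makes the eigenvalues simple and one such arc shorter than $\pi$. Together with the appendix, this proves the following theorem.

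**THEOREM 4.4.** *Let $A_0$ be Hermitian of order at least three or unitary of order at least four. Every neighborhood of $A_0$ contains a nonempty open set of matrices for which the SVRQ iteration has an attracting cycle, and hence fails to converge on a nonempty open set of complex shifts.*

*More precisely, let $A_0$ be any normal matrix with simple eigenvalues forming an admissible set. For every large $k$ there is a matrix $A$, with the same eigenvalues and $\|A-A_0\|=O(1/k)$, that has an attracting cycle of period $2k+2$ on which*

$$
\sigma>\operatorname{gap}(A_0)/2.
$$

*If $A_0$ is real symmetric of order at least four, then $A$ may be taken real, and the open set in the first assertion contains real matrices.*

## 5. Discussion.

Taken together, Theorems 3.1 and 4.4 show that the failure is due to the shifts. Arbitrarily near a real symmetric matrix with simple eigenvalues and order at least four, there are real matrices for which almost every real shift converges while an open set of complex shifts does not. The eigenvalues of these matrices are real and as well separated as those of $A_0$, and their eigenvectors are as nearly orthogonal as we please. So the condition numbers that govern the local analysis in [7] give no warning of the cycles.

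By Theorem 2.1, the restriction to order at least three is necessary. The constant $1/20$ in Theorem 3.1 has not been optimized, but it cannot be raised above $1/2$. The matrix

$$
\begin{pmatrix}1/2&\epsilon\\-\epsilon&-1/2\end{pmatrix}
$$

has no real eigenvalue when $\epsilon>1/2$.

Theorem 4.4 rules out an almost everywhere convergence theorem for the unmodified method on any neighborhood of the matrices it covers. It does not say that failure is common. Our cycles are long, their construction requires finely tuned parameters, and we have no lower bound on the size of their basins.

Some cases remain open. We have not produced real examples near real symmetric matrices of order three, and we have not classified all normal matrices. In order three, the appendix covers eigenvalues that are collinear or form an obtuse triangle. The simplest undecided case is the cyclic permutation matrix of order three.

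## 6. Appendix: Admissible spectra.

Here we verify Definition 4.1 for the two classes used in §4. In both, $P$ is a point at which a circle through $\lambda_2$ and $\lambda_3$ is tangent to the bisector of $\lambda_1$ and $\lambda_2$.

**THEOREM 6.1.** *Any set of three or more distinct real numbers is admissible, with $Q$ nonreal and $Q'\ne\bar Q$. A set of distinct points on the unit circle is admissible if three consecutive points span an arc of length less than $\pi$.*

*Proof.* In the real case let the three smallest numbers be $-1,1,\lambda$, and put $\mu=(1+\lambda)/2$. The circle through $1$, $\lambda$, and $iy$, $y>0$, has center $\mu+ih$ with $h=(y+\lambda/y)/2$. This function has a nondegenerate minimum at $\eta=\sqrt\lambda>1$. We have

$$
\psi_{23}^2(iy)=\mu+iq,\qquad q=h+\sqrt{h^2+(\mu-1)^2},
$$

and

$$
Q=\mu+i(\eta-\mu),\qquad Q'=\mu+i(\eta+\mu).
$$

Since $\mu>\eta$, the point $Q$ is nonreal, and clearly $Q'\ne\bar Q$.

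The circle through $\pm1$ and $\mu+iq$ has center $iH$ with $H=(\mu^2+q^2-1)/(2q)$, and its highest point is at height $Y=H+\sqrt{H^2+1}$. At $q=\eta+\mu$ we have $dH/dq>0$. Thus $dY/dh>0$ and $Y\ge q>\eta$, which proves part 1 of the definition. Part 2 holds because the three numbers are the smallest in the set.

On the unit circle, rotate so that the three points are

$$
\lambda_1=e^{i\alpha},\qquad \lambda_2=e^{-i\alpha},\qquad \lambda_3=e^{-i(\alpha+2\beta)},\qquad \omega=\alpha+\beta<\pi/2.
$$

We work in these coordinates; the normalizing map is $z\mapsto i(z-\cos\alpha)/\sin\alpha$. On the open rays from the origin with arguments $0$ and $-\omega$, the nearest eigenvalues are $\lambda_1,\lambda_2$ and $\lambda_2,\lambda_3$ respectively.

The circle through $\lambda_2$, $\lambda_3$, and a real point $p>\cos\beta/\cos\omega$ has center $he^{-i\omega}$, where

$$
2h=\frac{p^2-1}{p\cos\omega-\cos\beta}. \tag{6.1}
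$$

This function has a nondegenerate minimum at

$$
p_0=\frac{\cos\beta+\sqrt{\cos^2\beta-\cos^2\omega}}{\cos\omega},
$$

where $h=p_0/\cos\omega$, and it has a positive derivative for $p>p_0$. We take $P=p_0$.

Since $\cos^2\beta-\cos^2\omega=\sin\alpha\sin(\alpha+2\beta)>\sin^2\alpha$, we have $p_0>1+\sin\alpha$. Hence $\eta=(p_0-\cos\alpha)/\sin\alpha>1$. Also $p_0>1/\cos\alpha$, which gives $-1/\eta>-\cot\alpha$, so the segment in part 2 lies on the first open ray. The points $Q$ and $Q'$ are $h(1\mp\sin\omega)e^{-i\omega}$, which lie on the second. This proves part 2.

For $p$ near $p_0$ we have $\psi_{23}^2(p)=qe^{-i\omega}$, where $q=h+\sqrt{h^2-2h\cos\beta+1}$ has a positive derivative in $h$. The circle through $\lambda_1$, $\lambda_2$, and this point has a real center $H$, given by (6.1) with $H,q,\alpha$ in place of $h,p,\beta$. At $p=p_0$,

$$
q>\frac{1+\sin\omega}{\cos\omega}>\frac{\cos\alpha+\sqrt{\cos^2\alpha-\cos^2\omega}}{\cos\omega},
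$$

and so $dH/dq>0$. The rightmost point of this circle corresponds to $iY$. It has a positive derivative in $H$, and it lies to the right of $\operatorname{Re}Q'=p_0(1+\sin\omega)>p_0$. This proves part 1. □

## REFERENCES

[1] B. BARNA, *Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen. I*, Publ. Math. Debrecen, 3 (1953), pp. 109–118, and its sequels in the same journal.

[2] S. BATTERSON AND J. SMILLIE, *Rayleigh quotient iteration for nonsymmetric matrices*, Math. Comp., 55 (1990), pp. 169–178.

[3] A. CAYLEY, *The Newton–Fourier imaginary problem*, Amer. J. Math., 2 (1879), p. 97.

[4] T. KATO, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[5] I. KOUTIS, *Spectrum through pseudospectrum*, arXiv:math/0701368, 2007.

[6] S. E. NEWHOUSE, *Diffeomorphisms with infinitely many sinks*, Topology, 13 (1974), pp. 9–18.

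[7] D. P. O'LEARY AND G. W. STEWART, *On the convergence of a new Rayleigh quotient method with applications to large eigenproblems*, Electron. Trans. Numer. Anal., 7 (1998), pp. 182–189.

[8] B. N. PARLETT, *The Rayleigh quotient iteration and some generalizations for nonnormal matrices*, Math. Comp., 28 (1974), pp. 679–693.

[9] J.-G. SUN, *A note on simple non-zero singular values*, J. Comput. Math., 6 (1988), pp. 258–266.

[10] J. VON NEUMANN AND E. WIGNER, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z., 30 (1929), pp. 467–470.
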